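# The Price of Not Knowing the Flippancy in Private Continual Cardinality Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The error of privately counting distinct elements in a fully dynamic stream of length $T$ is governed by the *flippancy* $k$, the number of times an item switches between present and absent. Andersson, Jain and Sivakumar (2026) compared several factorization mechanisms for a given bound $k$, and found that the best guarantee comes from different mechanisms for different $k$. We ask how much accuracy is lost when no bound is given, and determine the loss, with its leading constant, in two settings.

If one noise distribution must serve every $k$, with each item's privacy depending on its own flippancy, the loss is a factor $\sqrt{\frac12\ln\ln T+O(1)}$. The square-root and tree factorizations lose $\Omega(\sqrt{\ln T})$. If all items must receive the same zCDP guarantee and the error must adapt online to every $k\le K$, the loss is a factor $(1+o(1))\sqrt{\ln K}$, although it is only a constant offline. Both lower bounds extend to biased and data-dependent mechanisms.

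The main tool is a formula for the optimal error when a separate privacy budget is prescribed for each flippancy. The error is read off the lower convex hull of a planar point set, and it is attained by measuring all sliding windows with suitable weights.

## 1 Introduction

A service that reports how many of its users are online releases a statistic that each user can change many times. Differential privacy under continual observation [DNPR10, CSS11] can hide a user's entire history, at a cost that depends on how eventful that history is. Jain et al. [JKRSS23] identified flippancy as the relevant measure.

**Accuracy for a Known Flippancy.** Andersson, Jain and Sivakumar [AJS26] reduce this problem, and several graph problems, to continual counting with structured sensitivity vectors. For flippancy $k$, these vectors have at most $k$ nonzero entries, which alternate between $+1$ and $-1$. Under $\frac12$-zCDP they obtain error about $\frac1\pi\sqrt k\ln T$ from the square-root factorization, $O(\sqrt{k\log T\log(T/k)})$ from trees, and $\sqrt T$ from independent noise. Each bound is the best of the three for some range of $k$.

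**Two Ways to Do Without a Bound.** The mechanism has to be chosen before the stream arrives, when $k$ is usually unknown. One option is to fix the noise and truncate nobody. The error is then the same on every stream, and quiet items receive stronger privacy than busy ones. The other option, taken in [JKRSS23], is to fix the privacy guarantee and increase the noise as the stream turns out to be busier. In both cases the natural benchmark is the best mechanism that is told $k$.

> *How close can a single mechanism come to the optimal trade-off between privacy and accuracy for all flippancies at once?*

We answer this question for both options. Neither is free, and the two prices are exponentially far apart.

## 2 Our Results

Let $A$ be the $T\times T$ lower-triangular all-ones matrix, and let $\mathcal S_{1,k}$ be the set of alternating vectors described above. Full definitions are in Section 5. Put

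$$s_k=\ln\frac{eT}{k},\qquad \gamma_k=\inf_{LR=A}\|L\|_{2\to\infty}\,\mathsf{sens}_2(R,\mathcal S_{1,k}).$$

Then $\gamma_k/\sqrt{2\rho}$ is the best $\mathsf{MaxSE}$ of a $\rho$-zCDP factorization mechanism that is told $k$. All constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

**Table 1.** Worst ratio to this benchmark over $1\le k\le T$.

| What is held fixed | Mechanism | Ratio |
|---|---|---|
| Noise | Square root or constant-arity tree [AJS26] | $\Omega(\sqrt{\ln T})$ |
| Noise | **Theorem 2.3 (optimal)** | $(1+o(1))\sqrt{\frac12\ln\ln T}$ |
| Privacy, online | [JKRSS23] (stated for $\ell_\infty$ error) | $\mathrm{polylog}\,T$ |
| Privacy, online | **Theorem 2.4 (optimal)** | $(1+o(1))\sqrt{\ln T}$ |
| Privacy, offline | Remark 9.2 | $O(1)$ |

**Privacy Profiles.** A *profile* consists of a nonempty set $\mathcal K\subseteq\{1,\dots,T\}$ and budgets $\rho_k>0$ for $k\in\mathcal K$. A mechanism *meets* the profile if, for each $k\in\mathcal K$, it gives $\rho_k$-zCDP to every item of flippancy at most $k$. Let $\mathsf{OPT}$ be the infimum of the $\mathsf{MaxSE}$ of factorization mechanisms meeting the profile.

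Set $y_k=2\rho_k/k$, and take the lower convex hull of the origin and the points $(s_k,y_k)$ for $k\in\mathcal K$. Define

$$\Phi(y)=\sum_{\text{edges of the hull}}\frac{(\text{width})^2}{\text{rise}},\qquad \varphi(y)=\max_{k\in\mathcal K}\frac{s_k}{y_k}.$$

**Theorem 2.1 (Optimal error of a profile).** *For every profile:*

1. *$\Phi-7\varphi\le\pi^2\,\mathsf{OPT}^2\le\Phi+O(\varphi)$ and $\mathsf{OPT}^2=\Theta(\Phi)$. The same holds with $\mathsf{MeanSE}$ in place of $\mathsf{MaxSE}$.*
2. *Suppose any mechanism, even an offline one, meets the profile and has $\mathsf{MeanSE}$ at most $\sigma$ on all streams of maximum flippancy at most $\max\mathcal K$. Then $\pi^2(\sigma+12+4\ln T)^2\ge\Phi-7\varphi$.*

The first edge of the hull shows that $\varphi\le\Phi/s_{\max\mathcal K}$. Hence $\mathsf{OPT}=(1+o(1))\sqrt\Phi/\pi$ whenever $\max\mathcal K=o(T)$, with no regularity assumption on the budgets. The one-point profile $\rho_k=\frac12$ evaluates our benchmark.

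**Corollary 2.2.** *For $1\le k\le T$, we have $\pi^2\gamma_k^2=k\,(s_k^2+O(s_k))$ and $\gamma_k^2=\Theta(ks_k^2)$.*

**One Factorization for All Flippancies.** For $1\le k_1\le k_2\le T$, define

$$\mathsf{Price}(k_1,k_2)=\inf_{LR=A}\ \max_{k_1\le k\le k_2}\frac{\|L\|_{2\to\infty}\,\mathsf{sens}_2(R,\mathcal S_{1,k})}{\gamma_k}.$$

**Theorem 2.3 (Fixed noise).**

$$\mathsf{Price}(k_1,k_2)^2=1+\frac12\ln\frac{s_{k_1}}{s_{k_2}}+O\!\left(\frac1{s_{k_2}}\right).$$

*In particular, $\mathsf{Price}(1,T)^2=\frac12\ln\ln T+O(1)$. Moreover, if any mechanism meets a profile $(\rho_k)_{k\le T}$ and has $\mathsf{MeanSE}$ at most $\sigma=\omega(\ln T)$ on all streams, then $\max_k\sigma\sqrt{2\rho_k}/\gamma_k\ge(1-o(1))\sqrt{\frac12\ln\ln T}$.*

For example, the price of covering all $k\le\sqrt T$ tends to $\sqrt{1+\frac12\ln2}\approx1.16$.

**Adapting the Error to the Stream.** Let $\mathsf{Price}_{\rm on}(K)$ be the infimum of all $P$ with the following property. Some online mechanism is $\rho$-zCDP for all streams and, for every $k\le K$, has $\mathsf{MaxSE}$ at most $P\gamma_k/\sqrt{2\rho}$ on streams of maximum flippancy at most $k$.

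**Theorem 2.4 (Fixed privacy).** *Fix $\rho>0$. As $K\to\infty$, uniformly in $T\ge K$,*

$$\mathsf{Price}_{\rm on}(K)=(1+o(1))\sqrt{\ln K}.$$

## 3 Technical Overview

**One Weight per Scale.** We measure the sum of the difference stream over every window. Windows of length about $e^x$ receive weight $w(x)$. An item with $k$ flips affects at most $kh$ windows of length $h$, and its effect stops growing at $h\approx T/k$. Up to boundary terms, we show that

$$\mathsf{sens}^2\approx k\int_0^{s_k}w(x)\,dx,\qquad \mathsf{MaxSE}^2\approx\frac1{\pi^2}\int\frac{dx}{w(x)}.$$

A profile bounds the integral of $w$ up to each point $s_k$, and the best $w$ is the slope of the hull. Competing with every $\gamma_k$ requires $\int_0^s w\lesssim s^2$. This leads to $w(x)=2x$, and $\int_1^{\ln T}dx/(2x)=\frac12\ln\ln T$.

**Every Mechanism Has Such Weights.** For an arbitrary factorization, the eigenvalues of the inverse noise covariance, in difference coordinates, play the role of $w$. An item that flips once at a random time in each of $k$ blocks is charged for all but the $k$ largest eigenvalues. A mutual information argument extends this charge to arbitrary mechanisms.

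**A Harmonic Budget.** When the $i$-th flips occur, an online mechanism cannot rule out that they are the last. It must then spend about a $1/(P^2i)$ fraction of its budget on them. Summing over $i\le K$ gives $P^2\gtrsim\ln K$. Our mechanism spends its budget at this rate.

## 4 Related Work

**Factorizations for Continual Counting.** Factorization mechanisms are due to Li et al. [LMHMR15]. For $k=1$, the constant $1/\pi$ is known from [FHU23, HUU23]. Logarithmically reweighted factorizations handle an unknown *horizon* in [JF25], and [AAJKW26] treats an unknown horizon with a known participation bound. Level-dependent tree noise is used in [AHPSU24] for privacy that weakens with the age of the data.

**Record-Dependent Guarantees.** A profile is an instance of per-record zCDP [SSPM24], with flippancy as the attribute that sets the budget. Charging each item for its own contribution is also the idea of individual privacy accounting [FZ21]. A logarithmic price for adaptation is familiar from nonparametric estimation [Lep90].

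**Lower Bounds.** Our eigenvalue argument refines the singular value bound of [LM13, HUU23]. The reduction to data-independent noise follows [BDKT12, ENU20]; see also [NT24]. The moment bound on relative entropy in Lemma 7.3 is of the kind studied in [NS20]. Recent work [BDL26, HL26] settles the order of the error for standard continual counting under pure and approximate privacy. Each of these results concerns a single neighboring relation.

**Comparison to Directly Related Work.** The model and sensitivity sets come from [AJS26], who also use random alternating vectors to bound the sensitivity of the square-root factorization from below. They leave the optimum for a given $k$ open and expect the best factorization to vary with $k$. Theorem 2.3 quantifies that variation.

Jain et al. [JKRSS23] adapt to unknown flippancy with $\ell_\infty$ error $\tilde O(\sqrt k\log T+\log^3T)$, for fixed privacy parameters. Our Algorithm 1 follows their design: it truncates items and monitors the number of truncated items by the sparse vector technique. Dong, Luo and Yi [DLY23] use a similar design for user-level counting. What is new here is the counters, the accounting, and the matching lower bound. The lower bounds of [JKRSS23] hold even when $k$ is known, so they do not detect a cost of adaptation.

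## 5 Preliminaries

Let $T\ge2$ and $[T]=\{0,\dots,T-1\}$. Since $\ln k\le4k^{1/4}$, we have

$$\ln T\le5k^{1/4}s_k\qquad(1\le k\le T).\tag{1}$$

### 5.1 Streams and Privacy

The *trajectory* $f\in\{0,1\}^T$ of an item records when it is present. Its flippancy is the number of $t\in[T]$ with $f[t]\ne f[t-1]$, where $f[-1]=0$. The target $\mathsf{CountDistinct}$ is the sum of all trajectories.

As in [AJS26], a time step may contain any number of updates, and neighboring streams differ by replacing all updates of one item with no-ops. The universe of items is infinite, and the stream is fixed in advance. A mechanism is *online* if its output at time $t$ depends only on the updates up to time $t$. For an error vector $e$,

$$\mathsf{MaxSE}^2=\max_t\mathbb E\,e[t]^2,\qquad \mathsf{MeanSE}^2=\frac1T\sum_t\mathbb E\,e[t]^2.$$

An item receives $\rho$-zCDP if, for all $\alpha>1$, the order-$\alpha$ Rényi divergence between the outputs with and without it is at most $\alpha\rho$ in both directions. We use these facts from [BS16]:

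- $\rho$-zCDP bounds the relative entropy $\mathrm{KL}$ by $\rho$.
- zCDP parameters add under adaptive composition.
- $\varepsilon$-DP implies $\frac{\varepsilon^2}2$-zCDP.
- Standard Gaussian noise hides a shift $\mu$ with parameter $\|\mu\|_2^2/2$.

The algorithm AboveThreshold adds $\mathrm{Lap}(2/\varepsilon)$ noise to a threshold and fresh $\mathrm{Lap}(4/\varepsilon)$ noise to each query. It halts at the first noisy query that reaches the noisy threshold. For queries of sensitivity one it is $\varepsilon$-DP [DR14, Theorem 3.23].

### 5.2 Factorization Mechanisms

The set $\mathcal S_{D,k}$ consists of the vectors $\Delta\in\mathbb Z^T$ with $\|\Delta\|_1\le k$ and all interval sums in $[-D,D]$. In particular, $\mathcal S_{1,k}$ consists of the vectors $\pm A^{-1}f$ for trajectories $f$ of flippancy at most $k$. Let $\mathsf{sens}_2(R,\mathcal S)=\max_{\Delta\in\mathcal S}\|R\Delta\|_2$.

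Given $LR=A$ and a difference stream $x$, the factorization mechanism releases $L(Rx+z)=Ax+Lz$, where $z$ is standard Gaussian. We absorb the noise scale into $L$ and $R$. The mechanism is online, its $\mathsf{MaxSE}$ is the largest row norm $\|L\|_{2\to\infty}$, and its $\mathsf{MeanSE}$ is $\|L\|_F/\sqrt T$. For a factorization, meeting a profile means that $\mathsf{sens}_2(R,\mathcal S_{1,k})^2\le2\rho_k$ for all $k\in\mathcal K$.

The singular value decomposition of $A$ is classical (see [HUU23]). The singular values are

$$\mu_j=\Big(2\sin\tfrac{(2j-1)\pi}{4T+2}\Big)^{-1},\qquad\text{so}\qquad \frac{T}{\pi j}\le\mu_j\le\frac{2T+1}{2(2j-1)}\qquad(1\le j\le T).\tag{2}$$

The left singular vectors have entries $\frac2{\sqrt{2T+1}}\sin\frac{(2j-1)(t+1)\pi}{2T+1}$, and the right ones are their reversals up to sign. Let $N=(AA^\top)^{1/2}$ and $\nu=3+\ln T$. Since $\sum_{j\le T}\frac2{2j-1}\le\nu$,

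$$\text{all diagonal entries of }N\text{ and of }A^\top N^{-1}A=(A^\top A)^{1/2}\text{ are at most }\nu.\tag{3}$$

### 5.3 The Hull of a Profile

Let $s^*=\max_{k\in\mathcal K}s_k$. The hull is the graph of the largest convex function $W$ on $[0,s^*]$ with $W(0)=0$ and $W(s_k)\le y_k$ for $k\in\mathcal K$. Write $W'$ for its right derivative.

Set $v=1/W'$ on $[0,s^*)$ and $v=0$ afterwards. Then $v$ is a nonincreasing step function with $v(0)=\varphi$ and $\int v=\Phi$. Let $\lambda_k\ge0$ be the drop of $v^2$ at $s_k$. If $\lambda_k>0$, then $(s_k,y_k)$ is a vertex, so $W(s_k)=y_k$. Therefore

$$v(x)^2=\sum_{k}\lambda_k\mathbf 1[x<s_k],\qquad \sum_k\lambda_ky_k=\int_0^{s^*}v^2W'=\Phi.\tag{4}$$

**Lemma 5.1.** *Let $U$ be continuous and piecewise $C^1$ on $[0,s^*]$, with $U(0)=0$ and $U'>0$. Then*

$$\int_0^{s^*}\frac{dx}{U'(x)}\ge\Phi-\sum_k\lambda_k\,(U(s_k)-y_k).$$

*Proof.* Integrate the inequality $1/U'\ge2v-v^2U'$ and apply (4). ∎

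## 6 Window Factorizations

This section proves the upper bound in Theorem 2.1. For $h\ge1$, let $b_h=h/(h^2-\frac14)$. We have $b_h\le\frac4{3h}$, and $b_h\le\frac1{h-1/2}\le\ln\frac h{h-1}$ for $h\ge2$. Comparison with integrals gives, for all $m\ge1$,

$$\sum_{h\le m}b_h\sqrt{h/m}\le\frac83,\qquad\sum_{h>m}b_h\sqrt{m/h}\le\frac83.\tag{5}$$

**Theorem 6.1.** *Let $a_1\ge a_2\ge\dots\ge0$ be eventually zero, with $a_1>0$. There is a factorization $LR=A$ such that*

$$\pi^2\|L\|_{2\to\infty}^2\le\sum_hb_ha_h+3a_1,$$

*and such that, whenever $D\le k\le DT$, $H=\lfloor DT/k\rfloor$ and $a_H>0$,*

$$\mathsf{sens}_2(R,\mathcal S_{D,k})^2\le Dk\Big(\sum_{h\le H}\frac{b_h}{a_h}+\frac{51}{a_H}\Big).$$

### 6.1 Two Inequalities for Windows

For $g:\mathbb Z\to\mathbb R$, let $\nabla_hg[t]=g[t]-g[t-h]$. The first lemma adapts Bernstein's argument for absolute convergence of Fourier series [Zyg59, Chapter VI], with weights chosen to preserve the constant.

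**Lemma 6.2.** *Every finitely supported $g$ satisfies $\|g\|_\infty\le\frac1\pi\sum_{h\ge1}b_h\|\nabla_hg\|_2/\sqrt h$.*

*Proof.* The Fourier series $|\sin x|=\frac4\pi\sum_{h\ge1}\frac{1-\cos2hx}{4h^2-1}$ gives

$$|1-e^{i\omega}|=\frac1\pi\sum_{h\ge1}\frac{b_h}h\,|1-e^{ih\omega}|^2.\tag{6}$$

Let $\hat g(\omega)=\sum_tg[t]e^{it\omega}$. Then

$$\|g\|_\infty\le\int_{-\pi}^\pi|\hat g|\,\frac{d\omega}{2\pi}=\frac1\pi\sum_h\frac{b_h}h\int_{-\pi}^\pi|\hat g|\,|1-e^{ih\omega}|\cdot\Big|\frac{1-e^{ih\omega}}{1-e^{i\omega}}\Big|\,\frac{d\omega}{2\pi}.$$

By Cauchy–Schwarz and Parseval, the last integral is at most $\|\nabla_hg\|_2\sqrt h$. ∎

Extend $f\in\mathbb R^T$ to $\tilde f:\mathbb Z\to\mathbb R$ by the ramp $\tilde f[T-1+i]=(1-i/T)f[T-1]$ for $1\le i\le T$, and by zero elsewhere. The map $f\mapsto\tilde f$ is linear.

**Lemma 6.3.** *Let $D\le k\le DT$, $\Delta\in\mathcal S_{D,k}$, $f=A\Delta$ and $H=\lfloor DT/k\rfloor$. Then*

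$$\frac{\|\nabla_h\tilde f\|_2^2}{Dkh}\le\begin{cases}1+3\sqrt{h/H}&h\le H,\\ 16H/h&h>H.\end{cases}$$

*Proof.* We have $\nabla_1\tilde f=\Delta+r$, where the ramp term satisfies $\|r\|_2\le D/\sqrt T$. The vector $\nabla_h\tilde f$ lists the sums of $\Delta+r$ over all windows of length $h$.

The window sums of $\Delta$ have $\ell_\infty$ norm at most $D$ and $\ell_1$ norm at most $kh$, so their $\ell_2$ norm is at most $\sqrt{Dkh}$. Those of $r$ have $\ell_2$ norm at most $hD/\sqrt T\le\sqrt{Dkh}\sqrt{h/H}$, because $D\le k$ and $H\le T$. The first case follows from $(1+x)^2\le1+3x$ on $[0,1]$.

For the second case, $\|\nabla_h\tilde f\|_2^2\le4\|\tilde f\|_2^2\le8TD^2\le16DkH$. ∎

*Proof of Theorem 6.1.* Define smoothed weights and a quadratic form on $\mathbb R^T$ by

$$\bar a_h=\sum_{m\ge1}(a_m-a_{m+1})\min\{1,\sqrt{m/h}\},\qquad f^\top Qf=\sum_{h\ge1}\frac{b_h}{h\,\bar a_h}\|\nabla_h\tilde f\|_2^2.$$

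We have $\bar a_h\ge a_h$, and $\bar a_h\ge a_m\sqrt{m/h}$ for all $m\le h$. Taking $m=1$ shows that the series converges, and the term $h=1$ shows that $Q\succ0$. Let $R=Q^{1/2}A$ and $L=Q^{-1/2}$.

Lemma 6.2 and Cauchy–Schwarz give $\pi^2f[t]^2\le(\sum_hb_h\bar a_h)\,f^\top Qf$. The squared norm of row $t$ of $L$ is $Q^{-1}[t,t]=\max_{f\ne0}f[t]^2/f^\top Qf$. By (5),

$$\sum_hb_h\bar a_h=\sum_hb_ha_h+\sum_m(a_m-a_{m+1})\sum_{h>m}b_h\sqrt{m/h}\le\sum_hb_ha_h+\frac83a_1.$$

This proves the bound on $L$. For $\Delta\in\mathcal S_{D,k}$, Lemma 6.3 gives

$$\frac{\|R\Delta\|_2^2}{Dk}\le\sum_{h\le H}\frac{b_h}{a_h}+\frac1{a_H}\Big(3\sum_{h\le H}b_h\sqrt{h/H}+16\sum_{h>H}b_h\sqrt{H/h}\Big).$$

By (5), the expression in parentheses is at most $19\cdot\frac83<51$. ∎

### 6.2 Choosing the Weights

*Proof of the upper bound in Theorem 2.1.* We follow the hull, delayed by a constant number of scales to absorb the term $51/a_H$. Define the absolute constants $h_0=\lceil e^{51}\rceil$ and $c_0=51+\sum_{h\le h_0}b_h$. Apply Theorem 6.1 with

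$$a_h=c_0\varphi\quad(h\le h_0),\qquad a_h=v\Big(\ln\frac{h-1}{h_0}\Big)\quad(h>h_0).$$

*Error.* For $h\ge h_0+2$ we have $b_h\le\ln\frac{h-1}{h-2}$. So $b_ha_h$ is at most the integral of $v$ over $[\ln\frac{h-2}{h_0},\ln\frac{h-1}{h_0}]$. The terms with $h\le h_0+1$ contribute $O(\varphi)$. Thus $\pi^2\|L\|_{2\to\infty}^2\le\Phi+O(\varphi)$.

*Privacy.* Fix $k\in\mathcal K$ and let $H=\lfloor T/k\rfloor$. We must show that $\sum_{h\le H}b_h/a_h+51/a_H\le y_k$. If $H\le h_0$, the left side is at most $1/\varphi\le y_k/s_k\le y_k$.

Otherwise let $x=\ln(H/h_0)$, so that $x+52\le s_k$. For $h_0<h\le H$, convexity gives

$$\frac{b_h}{a_h}\le\ln\frac h{h-1}\cdot W'\Big(\ln\frac{h-1}{h_0}\Big)\le W\Big(\ln\frac h{h_0}\Big)-W\Big(\ln\frac{h-1}{h_0}\Big).$$

These terms sum to at most $W(x)$. The terms with $h\le h_0$ sum to at most $1/\varphi=W'(0)\le W'(x)$, and $1/a_H\le W'(x)$. The total is therefore at most

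$$W(x)+52W'(x)\le W(x+52)\le W(s_k)\le y_k.\qquad∎$$

**Remark 6.4 (The square-root factorization).** The same lemmas prove the bound conjectured after Theorem 3.2 of [AJS26]. The vector $\sqrt A\,\Delta$ consists of the first $T$ coefficients of $\sqrt{1-z}\sum_t\tilde f[t]z^t$. For $\Delta\in\mathcal S_{D,k}$ with $D\le k\le DT$, Parseval, (6), Lemma 6.3 and (5) give

$$\|\sqrt A\,\Delta\|_2^2\le\frac1\pi\sum_h\frac{b_h}h\|\nabla_h\tilde f\|_2^2\le\frac{Dk}\pi\Big(\ln\frac{DT}k+O(1)\Big).$$

## 7 Lower Bounds for Privacy Profiles

All our lower bounds use the same kind of random item. Given disjoint intervals $I_1<I_2<\cdots$ in $[T]$, the *block trajectory* $F$ flips once in each $I_i$, at independent uniform times $t_i$, and nowhere else. Then $F-\mathbb EF=\sum_iX_i$, where

$$X_i=(-1)^{i-1}A\,(e_{t_i}-\mathbb Ee_{t_i}).$$

The $X_i$ are independent and centered, and $X_i$ is supported on $I_i$. By (3) and the triangle inequality,

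$$X_i^\top N^{-1}X_i\le4\nu.\tag{7}$$

The covariance of $A^{-1}F$ is block diagonal. An interval of length $\tau$ contributes the block $\frac1\tau(I-\frac1\tau\mathbf1\mathbf1^\top)$.

Let $F_k$ be the block trajectory for a partition of $[T]$ into $k$ intervals of length $\lfloor T/k\rfloor$ or $\lceil T/k\rceil$. Let $C_k$ be its covariance.

### 7.1 Factorization Mechanisms

**Lemma 7.1.** *If $G\succ0$ and $\operatorname{tr}(G^{-1}C_k)\le2\rho_k$ for all $k\in\mathcal K$, then $\pi^2\operatorname{tr}(G)/T\ge\Phi-7\varphi$.*

*Proof.* Let $Tu_1\ge\dots\ge Tu_T>0$ be the eigenvalues of $V=A^\top G^{-1}A$. We have $\operatorname{tr}G=\operatorname{tr}(A^\top A\,V^{-1})$. The trace of a product of positive semidefinite matrices is at least the sum of the products of their oppositely ordered eigenvalues. So (2) gives

$$\frac{\pi^2\operatorname{tr}G}T\ge\sum_{j=1}^T\frac1{j^2u_j}.\tag{8}$$

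The covariance of $A^{-1}F_k$ dominates $\Pi/\lceil T/k\rceil$, where $\Pi$ is an orthogonal projection of rank $T-k$. By Ky Fan's principle, $\operatorname{tr}(V\Pi)\ge T\sum_{j>k}u_j$. The hypothesis therefore yields

$$\sum_{j>k}u_j\le\Big(1+\frac kT\Big)y_k=(1+e^{1-s_k})\,y_k\qquad(k\in\mathcal K).\tag{9}$$

Let $g_j=(\sum_{k<j}\lambda_k)^{1/2}\le\varphi$. By (4), $v=g_j$ on $[s_j,s_{j-1})$ for $j\ge2$. This interval has length $\ln\frac j{j-1}\le\frac1j+\frac1{j(j-1)}$. Accounting also for $[0,s_T)=[0,1)$, we get $\sum_jg_j/j\ge\Phi-2\varphi$.

When $\lambda_k>0$ we have $y_k=\int_0^{s_k}dx/v(x)$. Hence (9) and (4) give

$$\sum_jg_j^2u_j=\sum_k\lambda_k\sum_{j>k}u_j\le\Phi+\sum_k\lambda_k\int_0^{s_k}\frac{e^{1-x}}{v(x)}\,dx=\Phi+\int_0^{s^*}v(x)e^{1-x}dx\le\Phi+e\varphi.$$

Finally, $\frac1{j^2u_j}\ge\frac{2g_j}j-g_j^2u_j$. So the right side of (8) is at least $\Phi-(4+e)\varphi$. ∎

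*Proof of the lower bounds in Theorem 2.1(1).* Let $LR=A$ meet the profile, and put $G=LL^\top\succ0$. Since $L^\top G^{-1}L$ is a projection, $(A\Delta)^\top G^{-1}(A\Delta)\le\|R\Delta\|_2^2$. Therefore, for every $k$,

$$\operatorname{tr}(G^{-1}C_k)\le\mathbb E\,F_k^\top G^{-1}F_k\le\mathsf{sens}_2(R,\mathcal S_{1,k})^2.$$

Lemma 7.1 gives $\pi^2\mathsf{MeanSE}^2\ge\Phi-7\varphi$.

To obtain $\Omega(\Phi)$, it remains to show that $\mathsf{MeanSE}^2=\Omega(\varphi)$. For $k\in\mathcal K$ with $k\le T/2$, inequalities (8) and (9) and Cauchy–Schwarz give

$$\pi^2\mathsf{MeanSE}^2\ge\frac1{2y_k}\Big(\sum_{j=k+1}^T\frac1j\Big)^2=\Omega\Big(\frac{s_k^2}{y_k}\Big).$$

For $k>T/2$, the same argument at flippancy $\lfloor T/2\rfloor$ with budget $\rho_k$ gives the same conclusion. Since $s_k\ge1$, the claim follows. Both lower bounds pass to $\mathsf{MaxSE}\ge\mathsf{MeanSE}$. ∎

### 7.2 Arbitrary Mechanisms

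We need two lemmas. The first is the averaging reduction of [BDKT12, ENU20].

**Lemma 7.2.** *Let $\mathcal F$ be a set of trajectories, and fix a partition of $[T]$. Suppose a mechanism has the following properties on streams whose items all have trajectories in $\mathcal F$:*

- *its error $e$ satisfies $\mathbb E\sum_{t\in I}e[t]^2\le|I|E_I^2$ for each part $I$;*
- *an item with trajectory $f$ receives $\rho(f)$-zCDP.*

*Then there is a centered random vector $Z$ with the same moment bounds such that $\mathrm{KL}(Z+f\,\|\,Z)\le\rho(f)$ for all $f\in\mathcal F$. Consequently, $\mathrm I(F;F+Z)\le\mathbb E\rho(F)$ for every random $F\in\mathcal F$ independent of $Z$.*

*Proof.* For a multiplicity vector $n\in\{0,\dots,r\}^{\mathcal F}$, take the stream with $n_f$ items of trajectory $f$, padded with no-ops to a common format. Let $\mathcal M(n)$ be the output on this stream, and let $c(n)=\sum_fn_ff$.

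Draw $n$ uniformly from $\{0,\dots,r-1\}^{\mathcal F}$. Let $P_r$ be the law of $\mathcal M(n)-c(n)$, and let $P_r^f$ be the law of $\mathcal M(n+e_f)-c(n)$. Joint convexity gives $\mathrm{KL}(P_r^f\|P_r)\le\rho(f)$.

The laws of $n$ and $n+e_f$ are at total variation distance $1/r$. So $P_r^f$ is within $1/r$ of the translate of $P_r$ by $f$. The moment bounds make the sequence $(P_r)$ tight; let $Z$ be a weak subsequential limit. Second moments and relative entropy are lower semicontinuous under weak convergence, so $Z$ satisfies both bounds. Centering $Z$ preserves them.

The last claim holds because mutual information is at most the average relative entropy of the conditional output laws from any fixed law. ∎

**Lemma 7.3.** *Let $X=\sum_iX_i$ be a sum of independent, centered, finitely supported random vectors, and let $C$ be its covariance. Let $Z$ be centered and independent of them, with covariance $\Sigma$. Suppose that $G\succ0$, that $G\succeq\Sigma+C$, and that $X_i^\top G^{-1}X_i\le\delta$ always. Then*

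$$\mathrm I(X;X+Z)\ge\frac{\operatorname{tr}(G^{-1}C)}{2(1+\delta)}.$$

*Proof.* Let $p,q$ be densities and $\psi$ a test function. Taylor's formula and Cauchy–Schwarz give

$$\mathrm{KL}(p\|q)=\int_0^1(1-\theta)\int\frac{(p-q)^2}{\theta p+(1-\theta)q}\,d\theta\ge\frac{(\mathbb E_p\psi-\mathbb E_q\psi)^2}{2\max\{\mathbb E_p\psi^2,\mathbb E_q\psi^2\}}.$$

Let $Y=X+Z$. Take $p$ to be the joint law of $(X_i,Y)$ and $q$ the product of its marginals. Let $\psi=X_i^\top G^{-1}Y$ and $\beta_i=\mathbb E\,X_i^\top G^{-1}X_i$.

Under $q$, the mean of $\psi$ is zero. Its second moment is at most $\beta_i$, since $\operatorname{Cov}Y\preceq G$.

Under $p$, write $\psi=X_i^\top G^{-1}X_i+X_i^\top G^{-1}(Y-X_i)$. Here $Y-X_i$ is centered, is independent of $X_i$, and has covariance at most $G$. So the mean is $\beta_i$ and the second moment is at most $(\delta+1)\beta_i$.

Hence $\mathrm I(X_i;Y)\ge\beta_i/(2(1+\delta))$. Independence gives $\mathrm I(X;Y)\ge\sum_i\mathrm I(X_i;Y)$, and $\sum_i\beta_i=\operatorname{tr}(G^{-1}C)$. ∎

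*Proof of Theorem 2.1(2).* We first show that $C_k\preceq2N$ for all $k$. Let $B=\lceil T/k\rceil$. Every interval has length at least $B/2$, so $C_k\preceq\frac2BN^2$. Also, $C_k$ is block diagonal with blocks of trace at most $B/4$, so $C_k\preceq\frac B4I$.

Split a vector as $z=z_1+z_2$, where $z_1$ and $z_2$ lie in the eigenspaces of $N$ with eigenvalues at most $B/2$ and above $B/2$ respectively. Then

$$z^\top C_kz\le2z_1^\top C_kz_1+2z_2^\top C_kz_2\le2z_1^\top Nz_1+z_2^\top Nz_2\le2z^\top Nz.$$

Apply Lemma 7.2 to all trajectories of flippancy at most $\max\mathcal K$, with the trivial partition. It gives $Z$ with covariance $\Sigma$, where $\operatorname{tr}\Sigma\le T\sigma^2$.

Set $\Lambda=\sigma+2$, $G=\Sigma+\Lambda N$ and $\delta=4\nu/\Lambda$. By (7), Lemma 7.3 applies to every $F_k-\mathbb EF_k$. It yields $\operatorname{tr}(G^{-1}C_k)\le2(1+\delta)\rho_k$ for $k\in\mathcal K$. Now Lemma 7.1 for $(1+\delta)G$, together with (3), gives

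$$\frac{\Phi-7\varphi}{\pi^2}\le(1+\delta)(\sigma^2+\Lambda\nu)\le(\Lambda+4\nu)(\Lambda+\nu)\le(\sigma+4\nu)^2.\qquad∎$$

By (1), this also justifies our benchmark. For fixed $\rho$, $k\to\infty$ and $k=o(T)$, the error $\gamma_k/\sqrt{2\rho}$ is optimal up to a factor $1+o(1)$ among all mechanisms that are told $k$.

## 8 One Factorization for All Flippancies

*Proof of Theorem 2.3.* Let $\mathcal K=\{k_1,\dots,k_2\}$ and $\underline s=s_{k_2}$. Replacing $(L,R)$ by $(cL,R/c)$ shows that $\mathsf{Price}(k_1,k_2)$ equals $\mathsf{OPT}$ for the profile $2\rho_k=\gamma_k^2$.

Put $y'_k=\pi^2\gamma_k^2/k$ and $y''_k=s_k^2$. By Corollary 2.2, they differ by $O(s_k)$, and both are at least $cs_k^2$ for an absolute constant $c>0$. Since $\Phi$ and $\varphi$ are homogeneous of degree $-1$, Theorem 2.1 gives

$$\mathsf{Price}(k_1,k_2)^2=\Phi(y')+O(1/\underline s).$$

*Replacing $y'$ by $y''$.* The convex function $cx\max\{\underline s,x\}$ lies below both point sets, and hence below both hulls. Since $W'(x)\ge W(x)/x$, either hull satisfies

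$$\sum_k\lambda_ks_k=\int v^2\le\int_0^\infty\frac{dx}{c^2\max\{\underline s,x\}^2}=\frac2{c^2\underline s}.$$

Apply Lemma 5.1 to each profile, with $U$ the hull of the other. This gives $|\Phi(y')-\Phi(y'')|=O(1/\underline s)$.

*Evaluating $\Phi(y'')$.* The origin and all the points lie on a parabola, so all of them are vertices. Thus

$$\Phi(y'')=1+\sum_{k=k_1}^{k_2-1}z_k,\qquad z_k=\frac{s_k-s_{k+1}}{s_k+s_{k+1}}\le\frac12.$$

We have $\frac12\ln\frac{s_k}{s_{k+1}}=\operatorname{artanh}z_k=z_k+O(z_k^2)$, and

$$\sum_kz_k^2\le\sum_k\frac{s_k-s_{k+1}}{s_k^2}\le\frac1{\underline s}.$$

Telescoping proves the formula.

*Arbitrary mechanisms.* Let $P=\max_k\sigma\sqrt{2\rho_k}/\gamma_k$. The mechanism meets the profile on $\{1,\dots,T\}$ with $y=\frac{P^2}{\pi^2\sigma^2}y'$. Theorem 2.1(2) gives

$$(\sigma+4\nu)^2\ge\frac{\sigma^2}{P^2}\Big(\frac12\ln\ln T-O(1)\Big).$$

The claim follows because $\nu=o(\sigma)$. ∎

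**Comparison with Known Factorizations.** The factorization $L=I$, $R=A$ shows that $\gamma_k\le\sqrt T$. Take $\Delta=(1,-1,1,\dots)\in\mathcal S_{1,T}$. Since $|\sqrt{1-z}|\le\sqrt2$ on the unit circle, $\|\sqrt A\,\Delta\|_2^2\ge T/2$. A tree factorization measures a constant fraction of the leaves, so it also has $\|R\Delta\|_2^2=\Omega(T)$. Both have $\|L\|_{2\to\infty}^2=\Omega(\ln T)$ [AJS26]. This gives the first row of Table 1.

**Larger Interval Sums.** The bound of Theorem 6.1 for $\mathcal S_{D,Dk}$ is $D^2$ times its bound for $\mathcal S_{1,k}$. Conversely, $D\cdot\mathcal S_{1,k}\subseteq\mathcal S_{D,Dk}$. So the factorization constructed above attains the bound of Theorem 2.3 on all sets $\mathcal S_{D,Dk}$ at once, for $D\ge1$ and $k_1\le k\le k_2$. Such sets arise for triangle counting in [AJS26].

## 9 Adapting the Error to the Stream

This section proves Theorem 2.4. Write $\ell=\ln K$, and assume that $K$ is large.

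### 9.1 The Lower Bound

Suppose an online $\rho$-zCDP mechanism attains ratio $P$, and put $E_i=P\gamma_i/\sqrt{2\rho}$. Let $n=\lfloor Ke^{-\sqrt\ell}\rfloor$. Starting at time $0$, lay out consecutive intervals $I_1,\dots,I_n$ of lengths

$$\tau_i=\Big\lfloor\frac T{i(1+\ell)}\Big\rfloor.$$

They fit because $\sum_{i\le K}1/i\le1+\ell$. Let $F$ be their block trajectory, $C$ its covariance, and $\mathcal F$ its support.

Consider a stream whose items have trajectories in $\mathcal F$, and a time $t\in I_i$. Erasing all updates after time $t$ leaves a stream of maximum flippancy at most $i$, and does not change the output at time $t$. So the mean squared error at time $t$ is at most $E_i^2$. After $I_n$ it is at most $E_n^2$. This is the only step that uses the online property.

Take $Z$ from Lemma 7.2, with covariance $\Sigma$, and let $G=\Sigma+C+\nu\ell N$. Write $C^{(i)}=\operatorname{Cov}X_i$. By (7) and Lemma 7.3,

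$$\sum_i\operatorname{tr}(G^{-1}C^{(i)})\le2\rho\,(1+4/\ell).$$

Since $C^{(i)}$ is supported on $I_i\times I_i$, Cauchy–Schwarz and (3) give

$$\big(\operatorname{tr}\sqrt{C^{(i)}}\big)^2\le\operatorname{tr}(G^{-1}C^{(i)})\sum_{t\in I_i}G[t,t]\le\operatorname{tr}(G^{-1}C^{(i)})\,\tau_i\,(E_i^2+1+\nu^2\ell).$$

On $I_i$ we have $C^{(i)}=\frac1{\tau_i}A_{\tau_i}\Pi A_{\tau_i}^\top$. Here $A_{\tau_i}$ is the counting matrix of size $\tau_i$, and $\Pi$ is a projection of corank one. By interlacing and (2),

$$\operatorname{tr}\sqrt{C^{(i)}}\ge\frac{\sqrt{\tau_i}}\pi\sum_{j=2}^{\tau_i}\frac1j\ge\frac{\sqrt{\tau_i}}\pi(\ln\tau_i-1)>0.$$

Combining the last three displays,

$$\sum_{i\le n}\frac{(\ln\tau_i-1)^2}{\pi^2(E_i^2+1+\nu^2\ell)}\le2\rho\,(1+4/\ell).\tag{10}$$

Keep only the terms with $\ell^3\le i\le n$. For these, $s_i\ge\sqrt\ell$, and the following estimates hold uniformly:

- $\ln\tau_i-1=s_i-O(\ln\ell)=(1-o(1))s_i$.
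- $\pi^2E_i^2=(1+o(1))P^2is_i^2/(2\rho)$, by Corollary 2.2.
- $1+\nu^2\ell=O(\sqrt i\,s_i^2\ell)=o(is_i^2)$, by (1).

The sum of $1/i$ over this range is $(1-o(1))\ell$. Thus (10) gives $P^2\ge(1-o(1))\ln K$. ∎

### 9.2 A Matching Mechanism

We need a counter that is nearly optimal for flippancy $k$ but charges proportionally less to items with fewer flips. This is a profile requirement.

**Lemma 9.1.** *For each $k\le T$ there is a factorization with $\|L\|_{2\to\infty}\le1$ such that, for all $m\ge1$,*

$$\pi^2\,\mathsf{sens}_2(R,\mathcal S_{1,m})^2\le(s_k^2+O(s_k))\,(m+k/s_k).$$

*Proof.* Write $s=s_k$, and take the profile $2\rho_m=m+k/s$ for $1\le m\le T$. Then $y_m=1+e^{s_m-s}/s$.

Let $U(x)=x/s$ for $x\le s$, and $U(x)=1+(e^{x-s}-1)/s$ for $x\ge s$. We have $s_m/s\le U(s_m)\le y_m$. Hence $\varphi\le s$, and Lemma 5.1 gives $\Phi\le\int1/U'\le s^2+s$. Apply Theorem 2.1 and rescale. The case $m>T$ follows from $\mathcal S_{1,m}=\mathcal S_{1,T}$. ∎

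**Parameters.** Let $\eta=\ell^{-1/4}$. Define levels $k_j=\min\{K,\lfloor(1+\eta)^j\rfloor\}$ for $0\le j\le J$, where $J=O(\ell/\eta)$ is the first index with $k_J=K$. For $j<J$ we have $k_j\ge(1+\eta)^j/2$ and $s_{k_j}\ge1+(J-1-j)\ln(1+\eta)$. Therefore

$$\sum_jk_j^{-1/2}=O(1/\eta),\qquad\sum_j1/s_{k_j}=O(\eta^{-1}\ln\ell).\tag{11}$$

Let $\Gamma=(1+c\eta)\ell$ for a large constant $c$, and set

$$\varepsilon_j=\eta\sqrt\rho\,k_j^{-1/4},\qquad k_j^-=\Big\lceil\frac{k_j}{1+\eta}\Big\rceil,\qquad\sigma_j^2=\frac{\Gamma\,\gamma_{k_j^-}^2}{2\rho}.$$

Let $L_j$ be the left factor from Lemma 9.1 for $k_j$, and let the $z_j$ be independent standard Gaussian vectors. Let $f_u^{(j)}$ be the trajectory of item $u$, frozen after its $k_j$-th flip. Let $n_j(t)$ be the number of items with more than $k_j$ flips by time $t$. This query has sensitivity one.

> **Algorithm 1.** For each $j<J$, prepare an instance of AboveThreshold with parameter $\varepsilon_j$ and threshold $24\ln T/\varepsilon_j$. Start with $j=0$. At each time $t$:
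>
> 1. If $j<J$, submit $n_j(t)$ to instance $j$. If the instance halts, increase $j$ by one and repeat this step.
> 2. Output $\sum_uf_u^{(j)}[t]+\sigma_j(L_jz_j)[t]$.

**Privacy.** *Epoch $j$* is the interval, possibly empty, of times at which level $j$ is used for the output. The schedule of epochs does not depend on the Gaussian noise. By (11), releasing it costs $\sum_j\varepsilon_j^2/2=O(\eta\rho)$.

Now fix a schedule and an item $u$. Let $m_j$ be the number of its first $k_j$ flips that fall in epoch $j$. Its $i$-th flip is counted at most once, and only in an epoch with $k_j\ge i$. So

$$\sum_j\frac{m_j}{k_j}\le\sum_{i\le K}\frac1i\le1+\ell.$$

Replace each $f_u^{(j)}$ by zero before epoch $j$, and hold it constant after the epoch. The outputs of the epoch are coordinates of the $j$-th factorization mechanism applied to these modified trajectories. The modified trajectory of $u$ has at most $m_j+1\le2k_j$ flips.

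Write $s=s_{k_j}$. Since $s_{k_j^-}\ge s$, Corollary 2.2 gives

$$\pi^2\gamma_{k_j^-}^2\ge\frac{k_js^2}{(1+\eta)(1+O(1/s))}.$$

By Lemma 9.1, the cost of epoch $j$ to item $u$ is therefore at most

$$\frac{(1+\eta)\rho}\Gamma\Big(\frac{m_j+1}{k_j}+O\Big(\frac1{s_{k_j}}\Big)\Big).$$

By (11), these costs sum to at most $(1+O(\eta))\rho\ell/\Gamma$, for every schedule. Composing with the release of the schedule gives $\rho$-zCDP, once $c$ and $K$ are large enough. This holds for all streams.

**Accuracy.** Suppose the maximum flippancy is at most $k\le K$. Let $j^*$ be the first index with $k_{j^*}\ge k$. Then $k_{j^*}\le(1+\eta)k$, so $\sigma_j^2\le\Gamma\gamma_k^2/(2\rho)$ for all $j\le j^*$. Given the schedule, the error at time $t$ is a truncation bias plus centered Gaussian noise. We bound the two parts separately.

Since $n_{j^*}\equiv0$, the algorithm passes level $j^*$ only if one of at most $T+1$ Laplace variables exceeds $12\ln T/\varepsilon_{j^*}$ in absolute value. This has probability at most $2/T^2$. Also $\sigma_j^2\le\Gamma T/(2\rho)$ for all $j$, and $\gamma_k=\Omega(1)$. So the Gaussian noise contributes at most $(1+O(1/T))\Gamma\gamma_k^2/(2\rho)$ to the expected squared error.

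The bias is zero at levels $j\ge j^*$. At a level $j<j^*$, instance $j$ did not halt at time $t$. So the absolute bias is at most

$$n_j(t)\le(24\ln T+6\Xi)/\varepsilon_j,$$

where $\Xi$ is the largest absolute value among the at most $(T+1)J$ underlying standard Laplace variables. We have $\mathbb E\,\Xi^2=O(\ln^2T)$ and $k_j<k$. By (1) and Corollary 2.2, the expected squared bias is

$$O\Big(\frac{\sqrt k\ln^2T}{\eta^2\rho}\Big)=O\Big(\frac{\sqrt\ell\,\gamma_k^2}\rho\Big).$$

Altogether, $\mathsf{MaxSE}^2\le(1+O(\eta))\ln K\cdot\gamma_k^2/(2\rho)$. This completes the proof of Theorem 2.4. ∎

**Remark 9.2 (The offline price is constant).** Take $\eta$ to be a small constant, so that the schedule costs at most $\rho/2$. Run Step 1 over the whole stream, and let $j$ be the final level. Release $\sum_uf_u^{(j)}$ using a near-optimal factorization for $k_j$ and budget $\rho/2$. The bias at every time is at most $n_j(T-1)$, so the analysis above gives error $O(\gamma_k/\sqrt\rho)$. The factor $\sqrt{\ln K}$ is therefore caused by having to answer online.

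## 10 Conclusion

Not knowing the flippancy costs a factor $\sqrt{\frac12\ln\ln T}$ when privacy may depend on the item, and $\sqrt{\ln T}$ when the error must depend on the stream. Several questions remain.

**Lower-Order Terms.** Our leading constants are sharp, but the constant in the $O(\varphi)$ term is large. For a concrete horizon, the window weights should be optimized numerically.

**Space.** Window factorizations are dense, and we do not give a low-space implementation.

**Other Models.** The lower bounds for arbitrary mechanisms use unboundedly many items and many updates per step. We do not determine the prices for streams with one update per step, or under pure differential privacy.
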